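# A dimension-only length bound for second-order ergodic means of proximal point and nonexpansive iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the length of the path traced by the proximal point algorithm for monotone second-order cone complementarity problems, when no error bound or other regularity condition is available. With a constant proximal parameter, the iterates can have infinite length even for $C^\infty$ data in the plane. We prove that, for every solvable problem and exactly solved subproblems, their second-order Cesàro means have length at most $C_n$ times the initial distance to the solution set. The constant $C_n$ depends only on the dimension. The result holds for the orbits of every nonexpansive mapping of $\Re^n$, and for every Lipschitz function evaluated along an orbit. It gives a counterpart, for monotone operators, of the Manselli–Pucci bound for convex gradient curves. We also prove that no averaging is needed when the proximal parameter decreases geometrically and the errors are summable. Examples show that the uniform bound fails for first-order means and that $C_n\ge\sqrt n$.

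**Keywords** Complementarity problem · Second-order cone · Proximal point algorithm · Nonlinear ergodic theorem · Self-contracted curve

## 1 Introduction

Let $\mathcal K\subset\Re^n$ be a Cartesian product of second-order cones, and let $F:\Re^n\to\Re^n$ be continuous and monotone. The second-order cone complementarity problem (SOCCP) asks for a vector $x$ such that

$$\mathrm{SOCCP}(F):\quad x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

Its solution set is denoted by $\bar X$. The proximal point algorithm (PPA) [18] obtains $x^{k+1}$ by solving (1.1) with $F(x)+c_k(x-x^k)$ in place of $F(x)$, where $c_k>0$. Following Yamashita and Fukushima [21], Wu and Chen [20] studied this method with $c_{k+1}=\alpha c_k$ and $\alpha\in(0,1)$. They obtained global convergence, and superlinear convergence under a local error bound. Hölder error bounds also yield convergence rates for iterations of this type [6].

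Without an error bound, the classical theory shows that the iterates converge and that the *squares* of the steps are summable. It does not say how far the iterates travel. For convex minimization this question has a complete answer. Gradient curves and proximal sequences are self-contracted, so their length is at most a dimensional constant times their diameter. This is due to Manselli and Pucci [15] and to Daniilidis, David, Durand-Cartagena and Lemenant [8]; see also [4, 19]. The Kurdyka–Łojasiewicz inequality gives another route to finite length [5]. Both approaches use an objective function. A monotone problem has none, and its iterates may rotate.

The usual remedy for rotation is averaging. It underlies Baillon's nonlinear ergodic theorem [1] and the $O(1/k)$ ergodic complexity of splitting methods [13, 16]. However, the elementary bound on the increments of the averages is $O(1/k)$, which is not summable. Square-function estimates are known for linear ergodic averages [14]. In infinite dimensions, the means of firmly nonexpansive iterates need not even converge strongly [3]. For nonexpansive mappings, finite length is known in special situations, such as a fixed point set with nonempty interior [17]. We know of no general length bound for nonlinear ergodic averages.

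In this paper we prove such a bound. For the exact PPA with constant $c_k$, consider the second-order Cesàro means

$$\bar x^k:=\frac{2}{k(k+1)}\sum_{h=0}^{k-1}(k-h)x^h .$$

We show that, whenever $\bar X\ne\emptyset$,

$$\sum_{k=1}^\infty\|\bar x^{k+1}-\bar x^k\|\le C_n\,\mathrm{dist}(x^0,\bar X), \tag{1.2}$$

where $C_n$ does not depend on $F$, $\mathcal K$ or the proximal parameter. No smoothness, strict feasibility, nondegeneracy, error bound or semialgebraic structure is assumed. Inequality (1.2) follows from Theorem 4.2, which applies to every nonexpansive iteration in $\Re^n$. For the geometric rule of [20], we show that the iterates themselves satisfy a bound of this kind, with a constant depending on $n$ and $\alpha$.

The main step is to show that every nonexpansive orbit has a subsequence of controlled length, sampled at times with bounded ratios. We sample at times when the orbit nearly returns to an earlier position. The sampled sequence is self-contracted up to errors, which measure the failure to return exactly. We then prove that these errors add up to only a small fraction of the length and diameter of the sampled sequence.

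Throughout, $\|\cdot\|$ is the Euclidean norm unless another normed space is specified. The length of a sequence is the sum of the norms of its increments. Indices are nonnegative integers, $\mathbb D:=\{2^j: j\in\mathbb Z\}$, and $C$ denotes a positive constant that depends only on $n$ and may change from line to line.

The paper is organized as follows. Section 2 collects preliminary material. Section 3 treats geometrically decreasing proximal parameters. Section 4 proves the main result. Section 5 gives examples, and Sect. 6 concludes.

## 2 Preliminaries

This section introduces nonexpansive sequences, proves a perturbed form of the Manselli–Pucci bound, and recalls the basic properties of the PPA.

### 2.1 Nonexpansive sequences

Following [10], a sequence $\{x^k\}\subset\Re^n$ is called *nonexpansive* if

$$\|x^{k+1}-x^{l+1}\|\le\|x^k-x^l\|\quad\text{for all }k,l.$$

Every orbit of a nonexpansive mapping has this property. We define the displacement at time $s$ with *lag* $\tau$ by

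$$d_s(\tau):=\|x^{s+\tau}-x^s\|.$$

**Lemma 2.1** *Let $\{x^k\}$ be nonexpansive.*

(a) *$d_s(\tau)$ is nonincreasing in $s$, and $d_s(\tau+\tau')\le d_s(\tau)+d_s(\tau')$.*

(b) *If $d_s(\sigma)\le\Delta$, then for all $k,l\ge s$ and $0\le\mu\le\sigma$,*
$$0\le\|x^k-x^l\|-\|x^{k+\mu}-x^{l+\mu}\|\le2\Delta .$$

*Proof* Part (a) follows from the definition and the triangle inequality. For (b), note that
$$\|x^{k+\mu}-x^{l+\mu}\|\ge\|x^{k+\sigma}-x^{l+\sigma}\|\ge\|x^k-x^l\|-d_k(\sigma)-d_l(\sigma).\qquad\square$$

### 2.2 Almost self-contracted sequences

When all $e_i$ vanish, the next lemma is the length bound for self-contracted sequences [8, 15]. We adapt the mean width argument of those papers.

**Lemma 2.2** *There is a constant $\kappa_n$ with the following property. Let $y^0,\dots,y^m\in\Re^n$ have diameter at most $D$, and let $e_0,\dots,e_{m-1}\ge0$ satisfy*
$$\|y^{i+1}-y^l\|\le\|y^i-y^l\|+e_i\quad\text{whenever } i+2\le l\le m. \tag{2.1}$$
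*Then*
$$\sum_{i<m}\|y^{i+1}-y^i\|\le\kappa_n\Big(D+\sum_{i<m}e_i\Big).$$

*Proof* Put $\lambda:=4(n+1)$, $\gamma:=(2n+2)^{-1/2}$ and $E_i:=\sum_{i\le j<m}e_j$. For a unit vector $u$, let
$$H_i(u):=\max_{i\le l\le m}\{\langle u,y^l\rangle+\lambda E_l\}.$$
Then $H_i\ge H_{i+1}$ and $H_0-H_m\le D+\lambda E_0$.

Fix $i<m$. For $l>i$, write $z^l:=y^i-y^l$ and $\epsilon_l:=E_i-E_l$. Inequality (2.1) is trivial for $l=i+1$, so summing it gives
$$\|z^l-z^j\|\le\|z^l\|+\epsilon_j\qquad(i<j\le l). \tag{2.2}$$
In particular, $\|z^{i+1}\|\le2\|z^l\|+\epsilon_l$.

Call $l$ *far* if $\|z^l\|>\lambda\epsilon_l/2$. If $j<l$ are far, then squaring (2.2) and using $\epsilon_j\le\|z^j\|$ yields
$$\langle z^j,z^l\rangle\ge-\epsilon_j\|z^l\|\ge-\frac2\lambda\|z^j\|\|z^l\|.$$
Let $\bar z$ be the point of least norm in the convex hull of the vectors $z^l/\|z^l\|$ with $l$ far. By Carathéodory's theorem, it is a convex combination of at most $n+1$ of them. Hence
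$$\|\bar z\|^2\ge\frac1{n+1}-\frac2\lambda=\gamma^2.$$
The unit vector $u^0:=\bar z/\|\bar z\|$ therefore satisfies $\langle u^0,z^l\rangle\ge\gamma\|z^l\|$ for all far $l$. If no index is far, let $u^0$ be any unit vector.

Let $u$ be a unit vector with $\|u-u^0\|\le\gamma/2$. The quantity $\langle u,z^l\rangle+\lambda\epsilon_l$ is at least $\gamma\|z^l\|/2+\lambda\epsilon_l$ if $l$ is far, and at least $\lambda\epsilon_l/2$ otherwise. In both cases,
$$\langle u,z^l\rangle+\lambda\epsilon_l\ge\frac\gamma4\,(2\|z^l\|+\epsilon_l)\ge\frac\gamma4\|z^{i+1}\|.$$
Thus $H_i(u)-H_{i+1}(u)\ge\frac\gamma4\|y^{i+1}-y^i\|$ on a spherical cap whose measure depends only on $n$. Integrating over the sphere and summing over $i$ proves the lemma. $\square$

### 2.3 Proximal point algorithm

Let $\mathcal T:=F+\mathcal N_{\mathcal K}$, where $\mathcal N_{\mathcal K}$ is the normal cone mapping. Then $\mathcal T$ is maximal monotone and $\bar X=\mathcal T^{-1}(0)$. The subproblem with parameter $c_k$ and center $x$ has the unique solution
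$$P_k(x):=(I+c_k^{-1}\mathcal T)^{-1}(x).$$
The mapping $P_k$ is nonexpansive, and its fixed point set is $\bar X$. If $\bar X\neq\emptyset$, the parameters $c_k$ are bounded and the errors in evaluating $P_k$ are summable, then the PPA converges to a point of $\bar X$ [18].

If $v\in\mathcal T(w)$, then $w=P_k(w+v/c_k)$. Consequently,
$$\|P_k(w)-w\|\le\|v\|/c_k\qquad\text{for all } v\in\mathcal T(w). \tag{2.3}$$

All length bounds below use only the maximal monotonicity of $\mathcal T$, except for the last assertion of Corollary 4.1.

## 3 A proximal point algorithm with decreasing parameters

We begin with the parameter rule of [20], for which Lemma 2.2 can be applied directly.

**Algorithm 3.1**

Step 0. Choose $x^0\in\Re^n$, $c_0>0$, $\alpha\in(0,1)$ and summable tolerances $\varepsilon_k\ge0$. Set $k:=0$.

Step 1. Find $x^{k+1}$ with $\|x^{k+1}-P_k(x^k)\|\le\varepsilon_k$.

Step 2. Choose $c_{k+1}\in(0,\alpha c_k]$, set $k:=k+1$, and return to Step 1.

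By [20, (3.3)], the method of Wu and Chen is an instance of this scheme with $\varepsilon_k=c_k$.

**Theorem 3.1** *Suppose that $\bar X\ne\emptyset$. There is a constant $C_{n,\alpha}$, depending only on $n$ and $\alpha$, such that the iterates of Algorithm 3.1 satisfy*
$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le C_{n,\alpha}\Big(\mathrm{dist}(x^0,\bar X)+\sum_{k=0}^\infty\varepsilon_k\Big).$$

*Proof* Let $R$ be the quantity in parentheses. Put $w^0:=x^0$, $w^{k+1}:=P_k(x^k)$, $\varepsilon_{-1}:=0$ and
$$\delta_k:=\|w^{k+1}-w^k\|+\varepsilon_{k-1}.$$
All $w^k$ lie within distance $R$ of the projection of $x^0$ onto $\bar X$. Moreover, $\|x^k-w^{k+1}\|\le\delta_k$ and $c_k(x^k-w^{k+1})\in\mathcal T(w^{k+1})$. For $k<l$, inequality (2.3) gives
$$\begin{aligned}\|w^{k+1}-w^l\|&\le\|P_k(x^k)-P_k(w^l)\|+\|P_k(w^l)-w^l\|\\&\le\|w^k-w^l\|+\varepsilon_{k-1}+\alpha^{l-1-k}\delta_{l-1}.\end{aligned} \tag{3.1}$$

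Fix integers $m\ge1$ and $N\ge2$. Set $y^i:=w^{mi}$, $S:=\sum_{k<mN}\delta_k$ and
$$e_i:=\sum_{k=mi}^{mi+m-1}\varepsilon_{k-1}+\frac1{1-\alpha}\sum_{l=i+2}^N\alpha^{m(l-i-1)}\delta_{ml-1}.$$
Then $\sum_{i<N}e_i\le R+\theta S$, where $\theta:=\alpha^m/(1-\alpha)^2$. Summing (3.1) shows that
$$\|w^k-y^l\|\le\|y^i-y^l\|+e_i\qquad(mi\le k\le mi+m,\ \ i+2\le l\le N). \tag{3.2}$$
Hence Lemma 2.2 applies, and $y^0,\dots,y^N$ has length at most $\kappa_n(3R+\theta S)$.

For $i\le N-2$, (3.2) bounds each of the $m$ steps between $y^i$ and $y^{i+1}$ by $2\|y^i-y^{i+2}\|+2e_i$. Each of the last $m$ steps is at most $2R$. Therefore
$$S\le(1+2m)R+2m\big[2\kappa_n(3R+\theta S)+R+\theta S\big].$$
Choose $m$, depending only on $n$ and $\alpha$, so that $2m(2\kappa_n+1)\theta\le1/2$. Then $S/R$ is bounded in terms of $n$ and $\alpha$, uniformly in $N$. Since $\|x^{k+1}-x^k\|\le\delta_k+\varepsilon_k$, the theorem follows. $\square$

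This argument relies on the factor $\alpha^{l-1-k}$ in (3.1). For a constant parameter that factor is absent, and the conclusion is false (Example 5.2).

## 4 Ergodic means for a constant parameter

In this section, $\{x^k\}$ is an arbitrary nonexpansive sequence in $\Re^n$.

The restriction of a nonexpansive mapping to an $\omega$-limit set is an isometry; see [7] for the semigroup case. The first two lemmas are quantitative statements in the same spirit. They show that if the sequence returns to within $\Delta$ of an earlier position, then its displacements can shrink by only $O(\Delta)$ *in total over all scales*, apart from a boundary term. Write
$$b_s(\tau):=x^{s+2\tau}-2x^{s+\tau}+x^s.$$

**Lemma 4.1** *Suppose that $d_s(\sigma)\le\Delta$ with $\Delta>0$. For $\eta\in\mathbb D$, let*
$$\beta(\eta):=\max\{\|b_s(\tau)\|/\eta:\ 1\le\tau\le\sigma,\ d_s(\tau)\le3\eta\},$$
*with $\max\emptyset:=0$. Then $\sum_{\eta\in\mathbb D,\,\eta>\Delta}\beta(\eta)\le C$.*

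*Proof* We first show that a second difference is almost orthogonal to every much larger displacement. Let $\tau\le\sigma$ and $d_s(\tau)\le r$, where $r\ge\Delta$. For any $\nu\ge0$, put
$$w:=x^{s+\nu}-x^s,\quad a^0:=x^{s+\tau}-x^s,\quad a^1:=x^{s+2\tau}-x^{s+\tau},\quad a:=x^{s+\nu+\tau}-x^{s+\nu}.$$
The last three vectors have norm at most $r$.

Shifting indices by $\tau$ changes the difference $w$ into $w+(a-a^0)$. It changes the difference $w-a^0=x^{s+\nu}-x^{s+\tau}$ into $w-a^0+(a-a^1)$. By Lemma 2.1(b), each norm decreases by an amount in $[0,2\Delta]$. Squaring, we obtain
$$\big|2\langle w,a-a^0\rangle+\|a-a^0\|^2\big|\le4\Delta\|w\|,$$
$$\big|2\langle w-a^0,a-a^1\rangle+\|a-a^1\|^2\big|\le4\Delta(\|w\|+r).$$
Thus $|\langle w,a-a^0\rangle|\le2\Delta\|w\|+2r^2$ and $|\langle w,a-a^1\rangle|\le2\Delta\|w\|+6r^2$. Since $b_s(\tau)=a^1-a^0$, it follows that
$$|\langle b_s(\tau),x^{s+\nu}-x^s\rangle|\le4\Delta\,d_s(\nu)+8r^2. \tag{4.1}$$

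Now let $\eta>\eta'>\Delta$ satisfy $\beta(\eta),\beta(\eta')\ge\theta>0$, with the maxima attained at $\tau$ and $\tau'$. Apply (4.1) to the lag $\tau'$, with $r=3\eta'$ and $\nu=\tau,2\tau$. This gives
$$\frac{|\langle b_s(\tau'),b_s(\tau)\rangle|}{\|b_s(\tau')\|\,\|b_s(\tau)\|}\le\frac1{\theta^2}\Big(\frac{48\Delta}{\eta'}+\frac{216\eta'}{\eta}\Big). \tag{4.2}$$

Let $h$ be the least positive integer with $264\cdot2^{-h}\le\theta^2/(n+1)$. Suppose that more than $(n+1)h$ scales $\eta>\Delta$ satisfy $\beta(\eta)\ge\theta$. We can then select $n+1$ of them, all at least $2^h\Delta$, with successive ratios at least $2^h$. By (4.2), this produces $n+1$ unit vectors whose pairwise inner products have modulus at most $1/(n+1)$. Their Gram matrix is strictly diagonally dominant, which is impossible in $\Re^n$.

Hence the number of such scales is at most $C(1+|\log\theta|)$. Since $\beta\le6$, integration over $\theta\in(0,6]$ completes the proof. $\square$

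**Lemma 4.2** *Suppose that $d_s(\sigma)\le\Delta$ and $s<s'\le s''\le s+\sigma$. There are numbers $\omega(\eta)\ge0$, $\eta\in\mathbb D$, such that*
$$\omega(\eta)=\eta\ \text{ for }\eta\le\Delta,\qquad\sum_{\eta>\Delta}\omega(\eta)\le C\Delta,$$
*and, for all $\eta\in\mathbb D$ and $1\le\tau\le s'-s$,*
$$\min\{d_{s'}(\tau),\eta\}^2-\min\{d_{s''}(\tau),\eta\}^2\le\eta\Big(\omega(\eta)+\frac{24\Delta\tau}{s'-s}\Big). \tag{4.3}$$

*Proof* If $\Delta=0$, the left side vanishes by Lemma 2.1(b), and we take $\omega=0$. Let $\Delta>0$. For $\eta\le\Delta$, (4.3) is trivial. For $\eta>\Delta$, define
$$\omega(\eta):=2\Delta\beta(\eta)+10\Delta\sqrt{\Delta/\eta}.$$
These numbers sum to at most $C\Delta$ by Lemma 4.1.

We may assume that $d_{s''}(\tau)<\eta$, since otherwise the left side of (4.3) is zero. Then $d_s(\tau)\le3\eta$ by Lemma 2.1(b). Put $N:=\lfloor(s'-s)/\tau\rfloor$, so that $N\ge(s'-s)/(2\tau)$, and let
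$$a^j:=x^{s+(j+1)\tau}-x^{s+j\tau},\qquad v^j:=x^{s+\sigma+j\tau}-x^{s+j\tau}.$$
We have $\|a^j\|\le3\eta$ and $\|v^j\|\le\Delta$. For $0\le j<N$,
$$d_{s'}(\tau)\le\|a^j\|,\qquad d_{s''}(\tau)\ge d_{s+\sigma+j\tau}(\tau)=\|a^j+v^{j+1}-v^j\|.$$
Hence $d_{s'}(\tau)^2-d_{s''}(\tau)^2\le2\langle a^j,v^j-v^{j+1}\rangle$. Averaging over $j$ and summing by parts gives
$$d_{s'}(\tau)^2-d_{s''}(\tau)^2\le\frac{12\eta\Delta}N+\frac{2\Delta}{N}\sum_{j=1}^{N-1}\|a^j-a^{j-1}\|. \tag{4.4}$$

By the parallelogram law and Lemma 2.1,
$$\begin{aligned}\|a^j-a^{j-1}\|^2&=2\|a^j\|^2+2\|a^{j-1}\|^2-d_{s+(j-1)\tau}(2\tau)^2\\&\le2\|a^1\|^2+2\|a^0\|^2-d_s(2\tau)^2+24\Delta\eta\\&=\|b_s(\tau)\|^2+24\Delta\eta .\end{aligned}$$
So $\|a^j-a^{j-1}\|\le\eta\beta(\eta)+5\sqrt{\Delta\eta}$. Substituting this into (4.4) proves (4.3). $\square$

We now choose the sampling times. Fix an integer $p\ge2$, and set
$$L:=4^p,\qquad t_i:=4L^i.$$
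Let $\tau_i$ minimize $d_{t_{i+1}}(\tau)$ over the integers $\tau\in[4L^i,L^{i+1}]$, and let $e_i$ be the minimum value. Define
$$s_0:=0,\qquad s_{i+1}:=s_i+\tau_i,\qquad\Delta_i:=\|x^{s_{i+1}}-x^{s_i}\|=d_{s_i}(\tau_i).$$
Since $s_i\le2L^i$, we have
$$s_i\le t_i\le\tau_i\le s_{i+1},\qquad 4\le\tau_{i+1}/\tau_i\le L^2/4. \tag{4.5}$$

For $l\ge1$, put $\sigma_l:=s_{l+2}-s_{l-1}$ and $\Gamma_l:=\Delta_{l-1}+\Delta_l+\Delta_{l+1}$. Then (4.5) and Lemma 2.1(a) give
$$d_{t_{l-1}}(\sigma_l)\le\Gamma_l,\qquad\sigma_l\ge t_{l+1}. \tag{4.6}$$

To estimate the $e_i$, we split the lags into the ranges $I_j:=\{\tau:4^j\le\tau\le4^{j+1}\}$ and define
$$g_j(s):=\min_{\tau\in I_j}d_s(\tau),\qquad l(j):=\lfloor j/p\rfloor+1,\qquad R_j:=g_j(t_{l(j)}).$$
If $pi<j<p(i+1)$, then $I_j\subset[4L^i,L^{i+1}]$ and $l(j)=i+1$, so $R_j\ge e_i$. Therefore, for every $m\ge1$,
$$(p-1)\sum_{i<m}e_i\le\sum_{j<pm}R_j. \tag{4.7}$$

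The next two lemmas bound the right side of (4.7). *Their constants do not depend on $p$.*

Call an index $j\ge1$ *essential* if $R_j>0$ and $R_{j-1}\le2R_j$. An essential index is *active at stage $l$* if $j<pl$ and $g_j(t_l)>R_j/2$. It is active at stage $l(j)$, and the stages at which it is active form an interval, because $g_j$ is nonincreasing. For $\eta\in\mathbb D$, let $\mathcal A_l(\eta)$ be the set of indices that are active at stage $l$ and satisfy $\eta/2<R_j\le\eta$.

The following estimate is a form of Dirichlet's pigeonhole argument.

**Lemma 4.3** *For $l\ge1$ and $\eta\in\mathbb D$, the set $\mathcal A_l(\eta)$ has at most $C\log(2+\Gamma_l/\eta)$ elements.*

*Proof* Let $j\in\mathcal A_l(\eta)$. Since $g_{j-1}(t_l)\le R_{j-1}\le2\eta$, there is $\tau\in I_{j-1}$ with $d_{t_l}(\tau)\le2\eta$. Let $\nu_j$ be the least multiple of $\tau$ that is at least $2\cdot4^j$. Then
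$$2\cdot4^j\le\nu_j\le3\cdot4^j,\qquad\nu_j\le8\tau.$$
By (4.6) and Lemma 2.1,
$$d_{t_{l-1}}(\nu_j)\le d_{t_l}(\nu_j)+2\Gamma_l\le16\eta+2\Gamma_l .$$

Let $N$ be the number of elements of $\mathcal A_l(\eta)$. For each subset $S\subset\mathcal A_l(\eta)$, put $\nu(S):=\sum_{j\in S}\nu_j$ and $z(S):=x^{t_{l-1}+\nu(S)}$. All these points lie within $N(16\eta+2\Gamma_l)$ of $x^{t_{l-1}}$. Also $\nu(S)\le L^l$, so their indices are at most $t_l$.

If $S\ne S'$, let $j$ be the largest element of their symmetric difference. Then $|\nu(S)-\nu(S')|$ differs from $\nu_j$ by at most $\sum_{j'<j}3\cdot4^{j'}<4^j$, so it belongs to $I_j$. Consequently,
$$\|z(S)-z(S')\|\ge g_j(t_l)>R_j/2>\eta/4.$$
Comparing volumes of balls gives
$$2^N\le\big(1+N(128+16\Gamma_l/\eta)\big)^n.$$
Take logarithms and use $n\log_2(1+N)\le N/2+C$ to obtain the claim. $\square$

For $m\ge1$, write
$$D_m:=\max_{\tau\le L^{m+2}}d_0(\tau),\qquad\Lambda_m:=\sum_{i<m}\Delta_i.$$
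Note that $\Delta_i\le D_m$ for $i\le m+1$, and $R_j\le D_m$ for $j<pm$.

**Lemma 4.4** *For every $m\ge1$, we have $\sum_{j<pm}R_j\le C(D_m+\Lambda_m)$.*

*Proof* An index $j\ge1$ that is not essential satisfies $R_j\le R_{j-1}/2$. Hence
$$\sum_{j<pm}R_j\le2D_m+2\sum_{j<pm,\ j\text{ essential}}R_j .$$
We divide the essential indices $j<pm$ into two classes.

Case 1. The index is active at stage $m$. By Lemma 4.3 and $\Gamma_m\le3D_m$, these indices contribute at most
$$C\sum_{\eta\in\mathbb D,\ \eta<2D_m}\eta\log(2+3D_m/\eta)\le CD_m.$$

Case 2. The last stage $l'$ at which $j$ is active satisfies $l'<m$. Let $\eta\in\mathbb D$ satisfy $\eta/2<R_j\le\eta$. There is $\tau\in I_j$ with $d_{t_{l'+1}}(\tau)\le R_j/2$, whereas $d_{t_{l(j)}}(\tau)\ge R_j$. Thus $\min\{d_{t_l}(\tau),\eta\}^2$ decreases by at least $3\eta R_j/8$ as $l$ runs from $l(j)$ to $l'+1$.

By (4.6), Lemma 4.2 applies with
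$$(s,s',s'',\sigma,\Delta)=(t_{l-1},t_l,t_{l+1},\sigma_l,\Gamma_l).$$
Denote the resulting numbers by $\omega_l(\eta)$; they do not depend on $j$. For $l\ge l(j)$ we have $\tau\le4^{j+1}\le L^l$ and $t_l-t_{l-1}\ge3L^l$. Summing (4.3) over $l$ therefore gives
$$\frac38R_j\le\sum_{l=l(j)}^{l'}\Big(\omega_l(\eta)+8\Gamma_l\frac{4^{j+1}}{L^l}\Big).$$
Moreover, $j\in\mathcal A_l(\eta)$ for every $l$ in this sum.

Now sum over all $j$ in Case 2, and exchange the order of summation. By Lemma 4.3, a fixed stage $l<m$ contributes at most
$$C\sum_{\eta\in\mathbb D}\omega_l(\eta)\log(2+\Gamma_l/\eta)+8\Gamma_l\sum_{j<pl}\frac{4^{j+1}}{L^l}\le C\Gamma_l .$$
Here we used $\omega_l(\eta)=\eta$ for $\eta\le\Gamma_l$. For $\eta>\Gamma_l$, the logarithm is at most $\log3$ and the numbers $\omega_l(\eta)$ sum to at most $C\Gamma_l$.

Finally, $\sum_{l=1}^{m-1}\Gamma_l\le3(\Lambda_m+D_m)$, which completes the proof. $\square$

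**Theorem 4.1** *There is an integer $p$, depending only on $n$, such that for every nonexpansive sequence in $\Re^n$ the sampling times defined above satisfy*
$$\sum_{i<m}\|x^{s_{i+1}}-x^{s_i}\|\le CD_m\qquad\text{for all }m\ge1.$$

*Proof* Let $y^i:=x^{s_i}$. If $l\ge i+2$, then $s_l\ge t_{i+1}$ by (4.5). Hence
$$\|y^{i+1}-y^l\|\le\|x^{s_i+\tau_i}-x^{s_l+\tau_i}\|+d_{s_l}(\tau_i)\le\|y^i-y^l\|+e_i .$$
The points $y^0,\dots,y^m$ have diameter at most $D_m$. Lemma 2.2, inequality (4.7) and Lemma 4.4 now give
$$\Lambda_m\le\kappa_nD_m+\frac{\kappa_nC}{p-1}(D_m+\Lambda_m),$$
with $C$ independent of $p$. Choose $p$ so that $\kappa_nC/(p-1)\le1/2$. $\square$

From now on $p$ has this value, so $L$ depends only on $n$. For a sequence $u=\{u^h\}$ in a normed space, define its first- and second-order Cesàro means by
$$A_ku:=\frac1k\sum_{h<k}u^h,\qquad B_ku:=\frac2{k(k+1)}\sum_{h<k}(k-h)u^h\qquad(k\ge1).$$
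We can now prove the main result.

**Theorem 4.2** *There is a constant $C_n$, depending only on $n$, with the following property. Let $\{x^k\}$ be a nonexpansive sequence in $\Re^n$. Let $f$ be a $1$-Lipschitz mapping from its range into any normed space, and put $u^k:=f(x^k)$. Then, for every $N\ge1$,*
$$\sum_{1\le k<N}\|B_{k+1}u-B_ku\|+\sum_{2^{j+1}\le N}\|A_{2^{j+1}}u-A_{2^j}u\|\le C_n\max_{k\le N}\|x^k-x^0\|. \tag{4.8}$$
*In particular, if $\{x^k\}$ is bounded, then $\{B_ku\}$ and $\{A_{2^j}u\}$ have finite length.*

*Proof* Let $D$ be the maximum in (4.8), and let $m$ be the least index with $s_m\ge N$. By (4.5), $L^{m+2}\le L^4N$. Lemma 2.1(a) then gives $D_m\le L^4D$, and Theorem 4.1 gives $\Lambda_m\le CD$. We split $u$ into a sequence of controlled length and a remainder with small partial sums.

*Step 1: block means.* Let $M_i(s):=\tau_i^{-1}\sum_{h<\tau_i}u^{s+h}$. For $s\ge s_i$,
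$$\|M_i(s+1)-M_i(s)\|=\frac{\|u^{s+\tau_i}-u^s\|}{\tau_i}\le\frac{\Delta_i}{\tau_i}. \tag{4.9}$$
The average of $M_i(s+h)$ over $h<\tau_{i+1}$ equals the average of $M_{i+1}(s+h)$ over $h<\tau_i$. Comparing with this common value, and using (4.5) and (4.9), we obtain
$$\|M_i(s+h)-M_{i+1}(s)\|\le a_i:=L^2\Delta_i+\Delta_{i+1}\qquad(s\ge s_{i+1},\ 0\le h\le\tau_{i+1}). \tag{4.10}$$

Define $\bar u^k:=M_i(s_i)$ for $s_i\le k<s_{i+1}$. By (4.9) and (4.10),
$$\|M_{i+1}(s_{i+1})-M_i(s_i)\|\le a_i+\Delta_i.$$
Hence $\bar u^0,\dots,\bar u^{N-1}$ has length at most $CD$.

*Step 2: the remainder.* We use the block decomposition familiar from Ostrowski's estimates for rotations. Let
$$E_i:=\sup\Big\{\Big\|\sum_{h<H}\big(u^{s+h}-M_i(s)\big)\Big\|:\ s\ge s_i,\ 0\le H\le\tau_i\Big\}.$$
Then $E_0\le\tau_0D_m$.

Let $s\ge s_{i+1}$ and $H\le\tau_{i+1}$. Split $[s,s+H)$ into full blocks of length $\tau_i$ and one shorter block. In each block, replace every term by the value of $M_i$ at the first index of that block. This does not change the sum over a full block, and it changes the sum over the shorter block by at most $E_i$. By (4.10),
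$$E_{i+1}\le E_i+\tau_{i+1}a_i.$$
Since $\tau_{i+1}\ge4\tau_i$, it follows that
$$\sum_{i<m}\frac{E_i}{\tau_i}\le\frac43\Big(D_m+\sum_{i<m-1}a_i\Big)\le CD .$$

Put $Z^k:=\sum_{h<k}(u^h-\bar u^h)$. Then $Z^{s_i}=0$ for every $i$. For $s_i<k\le s_{i+1}$, we have $\|Z^k\|\le E_i$ and $k\ge\tau_i/L^2$. Therefore
$$\sum_{1\le k\le N}\frac{\|Z^k\|}{k^2}+\sum_{2^j\le N}\frac{\|Z^{2^j}\|}{2^j}\le(L^4+2L^2)\sum_{i<m}\frac{E_i}{\tau_i}\le CD. \tag{4.11}$$

*Step 3: the means.* For the remainder,
$$A_k(u-\bar u)=\frac{Z^k}k,\qquad B_k(u-\bar u)=\frac2{k(k+1)}\sum_{l=1}^kZ^l.$$
The coefficient of $Z^l$ in $B_k(u-\bar u)$ has total variation at most $4/l^2$ as a function of $k$. So (4.11) shows that $u-\bar u$ contributes at most $CD$ to (4.8).

For $\bar u$, summation by parts gives
$$B_k\bar u=\bar u^0+\sum_{h\ge1}W_{k,h}(\bar u^h-\bar u^{h-1}),\qquad W_{k,h}:=\Big(1-\frac hk\Big)_+\Big(1-\frac h{k+1}\Big)_+ . \tag{4.12}$$
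The same formula holds for $A_k\bar u$ with the coefficients $(1-h/k)_+$. In both cases the coefficients lie in $[0,1]$ and are nondecreasing in $k$. Thus $\bar u$ contributes at most twice the length of $\bar u^0,\dots,\bar u^{N-1}$, which is at most $CD$ by Step 1. $\square$

We return to the complementarity problem. With $W_{k,h}$ as in (4.12), put
$$\pi_{k,h}:=3(W_{k+1,h}-W_{k,h})\qquad(1\le h\le k).$$
These weights are nonnegative. They sum to one over $h$, because $\sum_{h\ge1}W_{k,h}=(k-1)/3$.

**Corollary 4.1** *Suppose that $\bar X\ne\emptyset$, and let $\{x^k\}$ be generated by the exact PPA with $c_k\equiv c>0$. Then $\bar x^k=B_kx$ converges to a solution of $\mathrm{SOCCP}(F)$, and*
$$\sum_{k=1}^\infty\|\bar x^{k+1}-\bar x^k\|\le2C_n\,\mathrm{dist}(x^0,\bar X).$$
*If, in addition, $F$ is affine, then the averages $\hat x^k:=\sum_{h=1}^k\pi_{k,h}x^h$ belong to $\mathcal K$ and satisfy*
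$$\sum_{k=1}^\infty\mathrm{dist}\big(F(\hat x^k),\mathcal K\big)\le6c\,C_n\,\mathrm{dist}(x^0,\bar X).$$

*Proof* The sequence is nonexpansive, converges to a solution, and satisfies $\|x^k-x^0\|\le2\,\mathrm{dist}(x^0,\bar X)$. The first assertion follows from Theorem 4.2 with $f$ the identity.

For $h\ge1$, both $x^h$ and $F(x^h)+c(x^h-x^{h-1})$ belong to $\mathcal K$. Average these inclusions with the weights $\pi_{k,h}$, and apply (4.12) to the sequence $x$. For affine $F$, this gives
$$\hat x^k\in\mathcal K,\qquad F(\hat x^k)+3c(\bar x^{k+1}-\bar x^k)\in\mathcal K.$$
The second assertion follows from the first. $\square$

**Remark 4.1** Theorem 4.2 has several further consequences.

(a) It applies to every method that repeats a fixed nonexpansive mapping, for any inner product on $\Re^n$. Examples are forward–backward and Douglas–Rachford splitting with standard constant parameters [2], and ADMM in its Douglas–Rachford form [11]. Taking a resolvent for $f$ covers the shadow iterates.

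(b) Take $f(x)=\delta_x-\delta_{x^0}$, with the Kantorovich–Rubinstein norm. Then the weighted empirical measures $\frac2{k(k+1)}\sum_{h<k}(k-h)\delta_{x^h}$ of a bounded orbit have finite length in the Wasserstein distance $W_1$.

(c) Let $x(t)$ solve $\dot x\in-\mathcal T(x)$. The samples $x(k\epsilon)$ form a nonexpansive sequence for each $\epsilon>0$. Letting $\epsilon\to0$ shows that the curve $t\mapsto2t^{-2}\int_0^t(t-s)x(s)\,ds$ has length at most $C_n\max_{t\le T}\|x(t)-x(0)\|$ on $(0,T]$.

## 5 Examples

This section shows that the averaging and the dependence on $n$ are both needed. In each example, $G$ is a monotone mapping with $G(0)=0$, and $\{z^k\}$ is its proximal sequence with $c=1$ and $\|z^0\|\le1$.

Each example is also a complementarity problem. Let $\mathcal K$ be a single second-order cone, $\hat x:=(2,0,\dots,0)$ and $F(x):=G(x-\hat x)$. The points $\hat x+z^k$ stay in the interior of $\mathcal K$, so they are the PPA iterates for (1.1). In the first two examples we identify $\Re^2$ with $\mathbb C$.

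**Example 5.1** *No uniform bound holds for the full sequence of first-order means.* Let $G(z)=\mathrm i\beta z$ with $0<\beta<1/10$, and let $z^0=1$. Then $z^k=(1+\mathrm i\beta)^{-k}$ and $|A_kz|\le3/(k\beta)$. For $10/\beta\le k\le1/\beta^2$, we have $|z^k|\ge e^{-1/2}>0.6$, so
$$|A_{k+1}z-A_kz|=\frac{|z^k-A_kz|}{k+1}\ge\frac{0.3}{k+1}.$$
The length of $\{A_kz\}$ therefore tends to infinity as $\beta\to0$.

**Example 5.2** *The iterates can have infinite length for a fixed $C^\infty$ mapping.* Choose smooth nondecreasing functions $\varphi,\psi$ on $[0,\infty)$ such that

- $\psi=0$ on $[0,2]$ and $\psi=1$ on $[3,\infty)$;
- $\varphi=0$ on $[0,1]$, $\varphi$ is constant on $[4,\infty)$, and $4\varphi\varphi'\ge r^3(\psi')^2$.

The last inequality is achieved by taking $\varphi'>0$ on $[2,3]$ and multiplying $\varphi$ by a large constant. Let $\Phi(z):=(\varphi(|z|)/|z|+\mathrm i\psi(|z|))z$. In the polar frame, the symmetric part of its Jacobian is
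$$\begin{pmatrix}\varphi'&r\psi'/2\\ r\psi'/2&\varphi/r\end{pmatrix}\succeq O,$$
so $\Phi$ is monotone. All its derivatives of positive order are bounded.

Put $r_0:=1/16$, $r_j:=r_{j-1}^2$ and $\beta_j:=r_j^{\,j}$. Then
$$G(z):=\sum_{j\ge1}\beta_jr_j\Phi(z/r_j)$$
is monotone and $C^\infty$. It has the form $G(z)=g(|z|)z$, where $\mathrm{Re}\,g\ge0$, $\mathrm{Im}\,g>0$ for $r>0$, and $g(r)\to0$ as $r\to0$. The iteration reads $z^k=(1+g(|z^{k+1}|))z^{k+1}$. For $z^0\ne0$, the moduli $|z^k|$ thus decrease to zero, with successive ratios tending to one.

On the annulus $r_{j-1}/2\le r\le r_{j-1}$, the terms with index below $j$ vanish. There,
$$\beta_j\le\mathrm{Im}\,g\le2\beta_j,\qquad\mathrm{Re}\,g\le4\varphi(4)\beta_jr_{j-1}.$$
Hence $|1+g|\le1+C\beta_jr_{j-1}$. For large $j$, at least $1/(C\beta_jr_{j-1})$ iterates lie in this annulus, and each is reached by a step of length at least $\beta_jr_{j-1}/2$. Each of these annuli therefore contributes a fixed positive amount to the length.

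**Example 5.3** *The constant must grow with the dimension.* Let
$$G(z)=\mathrm{diag}(M^{-1},\dots,M^{-n})z,\qquad z^0=n^{-1/2}(1,\dots,1).$$
For $j=0,\dots,n$, put $k_j:=\lceil M^{j+1/2}\rceil$. As $M\to\infty$, the first $j$ coordinates of $B_{k_j}z$ tend to $0$, and the others tend to $n^{-1/2}$. The lower limit of the length of $\{B_kz\}$ is thus at least $\sqrt n$. Since $\|z^k-z^0\|\le1$, the constant in Theorem 4.2 satisfies $C_n\ge\sqrt n$.

## 6 Conclusions

We have proved that the second-order ergodic means of every nonexpansive iteration in $\Re^n$ have length at most a dimensional constant times the extent of the orbit. For a solvable monotone SOCCP, this controls the averaged path of the exact PPA with a constant parameter, without any regularity assumption. With geometrically decreasing parameters and summable errors, the iterates themselves have controlled length.

Several questions remain open. The constant produced by our proof is very large, whereas our lower bound is only $\sqrt n$. Section 4 does not cover inexact steps or general sequences $\{c_k\}$, because it uses the nonexpansiveness of the sequence. Finally, the length bound for self-contracted curves holds in every finite-dimensional norm [19] and under weaker metric conditions [9]. It would be interesting to know whether Theorem 4.2 extends to other norms, since Lemmas 4.1 and 4.2 use the inner product.
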